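\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,algorithmic,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\w}{{\bf w}}
\newcommand{\z}{{\bf z}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vq}{{\bf q}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Mc}{M_{\mathrm{CNN}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A sharp lower bound on prototype set size for every fixed kernel perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The condensed nearest neighbor (CNN) algorithm is a perceptron whose kernel is tuned to the training set. I ask whether any kernel fixed in advance can store as few points. For two classes kept at distance $\gamma$ from a line in the plane, the answer is no: for every measurable feature function and almost every line, the ratio of the perceptron's worst-case prototype set size to CNN's tends to infinity as $\gamma \to 0$. I determine exactly which growth rates a fixed kernel can attain in the plane, and show that in three or more dimensions none improves on the $\gamma^{-2}$ rate of the linear perceptron. The bounds originate in a converse to the perceptron convergence theorem.
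\end{abstract}

\section{Introduction}
The condensed nearest neighbor (CNN) algorithm \cite{Hart} and the kernel perceptron both store a training point only when they misclassify it. For both, the number of stored points, or prototypes, governs the cost of using the classifier. Christiansen \cite{Christiansen} showed that on any finite training set, a sufficiently narrow Gaussian kernel makes the perceptron store exactly the points that CNN stores, and used this to transfer the perceptron's update bound to CNN. How narrow the kernel must be depends on the training set. This suggests a question: is there one feature function, chosen before the data are seen, with which the perceptron is as economical as CNN? It need not imitate CNN; it need only store as few points, up to a constant factor.

A negative answer requires a lower bound for all feature functions at once. The lower bounds I know of are of three kinds. Some count the updates made with a particular kernel, such as the linear kernel \cite{KWA}\cite{DKM} or a Boolean kernel \cite{KRS}. Some allow any kernel, but concern square loss on a high-dimensional problem \cite{WV}. Others show that every feature function has a small margin on some member of a concept class \cite{BES}, which is now known even for halfplanes \cite{HHL}\cite{ACHS}. These last results are the closest to the question. However, a small margin only makes the usual upper bound large, and does not by itself force the perceptron to make many updates.

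This paper answers the question for two classes in the unit ball of $\R^d$ that keep a distance $\gamma$ from a hyperplane. As in \cite{Christiansen}, the training set may have any size and be presented in any order. CNN then stores $\Theta(\gamma^{1-d})$ points in the worst case. I show that in the plane, a fixed feature function can guarantee $O(m_j)$ prototypes at $\gamma = 2^{-j}$, on a set of lines of positive measure, if and only if
\[
\sum_j 2^j / m_j < \infty.
\]
So CNN's rate $\gamma^{-1}$ is out of reach, as is $\gamma^{-1}\log(1/\gamma)$, while $\gamma^{-1}\log^{1+\epsilon}(1/\gamma)$ is attainable. For $d \geq 3$, I show that every fixed feature function needs $\Omega(\gamma^{-2})$ prototypes on almost every hyperplane. So CNN's rate ties with the best fixed perceptron's when $d=3$, and is worse when $d \geq 4$.

I also find the worst case for a Gaussian kernel of any bandwidth $\sigma \leq 1/4$, which is $\Theta(\gamma^{-2}\max(\sigma,\gamma)^{3-d})$. This describes the whole passage from a smooth perceptron to CNN. The two extremes of the analogous passage for support vector machines are studied in \cite{PSW}, using scaling arguments and experiments.

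\section{Condensed nearest neighbor}
Let $d \geq 2$ and let $B$ be the closed unit ball in $\R^d$. A \textbf{halfspace} is a pair $h = (\theta,s)$, where $\theta$ is a unit vector and $|s|<1$. Let $t(\x) = \theta \cdot \x - s$ be the signed distance from $\x$ to its boundary. ``Almost every halfspace'' refers to surface measure in $\theta$ and Lebesgue measure in $s$. A training set is a finite set $T \subseteq B \times \{-1,+1\}$. I will say $T$ has \textbf{gap $\gamma>0$} for $h$ if $c\,t(\x) \geq \gamma$ for every $(\x,c) \in T$.

CNN starts with an empty prototype set $P$ and sweeps repeatedly through $T$. It adds $(\x,c)$ to $P$ if $P$ is empty or the point of $P$ nearest $\x$ has class $-c$, and it stops after a sweep that adds nothing. Ties in distance may be broken arbitrarily. Let $\Mc(h,\gamma)$ be the largest final size of $P$, over all training sets with gap $\gamma$ for $h$ and all orders.

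To bound this number, fix $\rho>0$. For each $r = 2^i\rho < 2$ with $i \geq 0$, tile the two slabs $r \leq \pm t(\x) < 2r$ with half-open cubes of side $r/(4d)$. I call the cubes that meet $B$ the \textbf{$\rho$-cells}, and $r$ their \textbf{scale}. They cover the points of $B$ with $|t(\x)| \geq \rho$. A cell of scale $r$ has diameter at most $r/4$, and is at distance at least $r$ from the boundary. There are $O(r^{1-d})$ cells of scale $r$, and so $O(\rho^{1-d})$ cells in all, with constants depending only on $d$.

The upper bound in Lemma \ref{lem:cnn} is the mutually-labeling set argument of Dasgupta and So \cite{DS}. I include the lemma only as a benchmark.

\begin{lemma}
\label{lem:cnn}
For every halfspace $h$, we have $\Mc(h,\gamma) = \Theta(\gamma^{1-d})$ as $\gamma \to 0$.
\end{lemma}
\begin{proof}
Once a $\gamma$-cell contains a prototype, every point in the cell is nearer to that prototype than to any point of the other class. So CNN stores at most one point per cell.

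For the lower bound, put orthonormal coordinates on the boundary with origin $s\theta$, and fix a disc about that origin in the interior of $B$. For each $\vv \in \mathbb{Z}^{d-1}$ such that $3\gamma\vv$ is in the disc, let $c_\vv = (-1)^{v_1+\dots+v_{d-1}}$, and place a point of class $c_\vv$ at signed distance $c_\vv\gamma$ above $3\gamma\vv$. Present the points in order of increasing $\|\vv\|$. Each point after the first has a predecessor of the other class at distance $\sqrt{13}\,\gamma$, and none of its own class closer than $\sqrt{18}\,\gamma$. So all $\Omega(\gamma^{1-d})$ points are stored.
\end{proof}

\section{Kernel perceptron}
With two classes, the multiclass perceptron of \cite{Collins} and \cite{Christiansen} depends on its feature function $\phi$ only through $\psi(\x) = \phi(\x,+1) - \phi(\x,-1)$, and it reduces to Algorithm \ref{alg:perc}. A score of zero counts as a mistake, just as an empty $P$ does for CNN. In this paper a \textbf{feature function} is any Borel measurable $\psi : B \to H$, where $H$ is a separable real Hilbert space. It need not be continuous or bounded, and its kernel need not have any symmetry under motions of $\R^d$.

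\begin{algorithm}[h!]
\caption{Two-class perceptron algorithm, recording its prototypes}
\label{alg:perc}
\begin{algorithmic}
\STATE $\w \leftarrow {\bf 0}$, $P \leftarrow \emptyset$
\REPEAT
\FOR {$(\x,c)$ in $T$}
	\IF {$c\,\w \cdot \psi(\x) \leq 0$}
		\STATE $\w \leftarrow \w + c\,\psi(\x)$
		\STATE $P \leftarrow P \cup \{(\x,c)\}$
	\ENDIF
\ENDFOR
\UNTIL {a sweep makes no update}
\end{algorithmic}
\end{algorithm}

Let $M_\psi(h,\gamma)$ be the supremum of $|P|$, and $U_\psi(h,\gamma)$ the supremum of the number of updates, over all training sets with gap $\gamma$ for $h$ and all orders. Both are nonincreasing in $\gamma$ and may be infinite. Since a point can cause several updates, $M_\psi \leq U_\psi$. I will prove lower bounds for $M_\psi$ and upper bounds for $U_\psi$.

The vector added in an update has nonpositive inner product with $\w$. So after $n$ updates by vectors of norm at most $R$,
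\begin{equation}
\|\w\| \leq R\sqrt{n}. \label{eqn:norm}
\end{equation}
This is one half of the proof of the convergence theorem of \cite{Novikoff}.

\begin{theorem}
\label{thm:novikoff}
Suppose $\|\psi(\x)\| \leq R$ and $c\,\w^* \cdot \psi(\x) \geq \delta > 0$ for every $(\x,c) \in T$. Then Algorithm \ref{alg:perc} makes at most $R^2\|\w^*\|^2/\delta^2$ updates.
\end{theorem}

For the linear feature function $\psi(\x) = (\x,1)$, taking $\w^* = (\theta,-s)$ gives $U_\psi(h,\gamma) \leq 4/\gamma^2$. Note Theorem \ref{thm:novikoff} has no unconditional converse. If the vectors $c\,\psi(\x)$ take only the values $(\delta,1)$ and $(\delta,-1)$, the algorithm stops after at most two updates, however small $\delta$ is.

\section{A lower bound on prototype set size for the kernel perceptron}
\label{sec:lower}
The example above works because the last update is available in exactly the right direction. The idea of this section is that when the last update can be chosen from a spread of vectors, they cannot all finish the job unless $\w$ is already long. I make this precise in Lemma \ref{lem:converse}. I then apply it to the features of the points on two parallel hyperplanes, one on each side of the boundary.

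I will say $\z_1,\dots,\z_m \in H$ is a \textbf{chain} if $(\z_1+\dots+\z_{k-1}) \cdot \z_k < 0$ for $2 \leq k \leq m$. The sum of a chain obeys (\ref{eqn:norm}). For a Borel measure $\mu$ on $H$ with bounded support and total mass $0<p<\infty$, define its \textbf{spread} by
\[
V(\mu) = \frac{1}{p^2} \iiint |(\va - \vb) \cdot \z| \, d\mu(\va)\, d\mu(\vb)\, d\mu(\z),
\]
and give the zero measure spread $0$. Since $H$ is separable, $\mu$ is carried by its support. Note a nonzero measure with spread $0$ is a point mass. For the integrand then vanishes on the support, and taking $\z = \va$ and $\z = \vb$ gives $\|\va-\vb\|^2 = 0$.

\begin{lemma}
\label{lem:converse}
Let $\mu_+,\mu_-$ be nonzero finite Borel measures on $H$, and let $R>0$. Suppose $R^2/2 \leq \va \cdot \vb \leq R^2$ whenever $\va$ and $\vb$, possibly equal, lie in the support of the same measure. Let
\[
Z = \supp\mu_+ \cup (-\supp\mu_-), \qquad \Delta = \left\| \int \va \, d\mu_+(\va) - \int \va \, d\mu_-(\va) \right\|.
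\]
If every chain in $Z$ has length at most $M<\infty$, then
\[
\min\{V(\mu_+),V(\mu_-)\} \leq 4R\Delta\sqrt{M}.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the sum of $\mu_+$ and the reflection of $\mu_-$ through the origin. So $\nu$ has support $Z$, and $\|\int \z \, d\nu(\z)\| = \Delta$. Write $\epsilon = R\Delta\sqrt{M}$.

Take a longest chain $\z_1,\dots,\z_m$ in $Z$, and let $\w = \z_1+\dots+\z_{m-1}$. Let $E$ be the set of $\va \in Z$ for which $\z_1,\dots,\z_{m-1},\va$ is a chain. None of these chains can be extended, so $(\w+\va) \cdot \z \geq 0$ for all $\va \in E$ and $\z \in Z$. By (\ref{eqn:norm}), every $\va \in E$ therefore satisfies
\begin{equation}
\int |(\w+\va) \cdot \z| \, d\nu(\z) = (\w+\va) \cdot \int \z \, d\nu(\z) \leq \epsilon. \label{eqn:small}
\end{equation}

Exchanging the two measures and negating all vectors if necessary, we may assume $\z_m \in \supp\mu_+$. If $\z \in \supp\mu_+$ is not in $E$, then $\w \cdot \z \geq 0$, and so $(\w+\z_m) \cdot \z \geq R^2/2$. Thus (\ref{eqn:small}) with $\va = \z_m$ gives $\mu_+(H \setminus E) \leq 2\epsilon/R^2$.

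Let $p$ be the mass of $\mu_+$, and consider $\int |(\va-\vb) \cdot \z| \, d\mu_+(\z)$ for $\va,\vb \in \supp\mu_+$. If both $\va$ and $\vb$ are in $E$, this is at most $2\epsilon$, by (\ref{eqn:small}) and the triangle inequality. The remaining pairs have measure at most $4p\epsilon/R^2$, and for them it is at most $pR^2/2$. So
\[
p^2\, V(\mu_+) \leq 2\epsilon p^2 + \frac{4p\epsilon}{R^2} \cdot \frac{pR^2}{2} = 4\epsilon p^2. \qedhere
\]
\end{proof}

Now let $S \subseteq B$ be a Borel set on which $\psi$ is bounded. A \textbf{slice} of $S$ is a set $S_{\theta,r} = \{\x \in S : \theta \cdot \x = r\}$, and its \textbf{area} is its $(d-1)$-dimensional measure. Let $\mu_{\theta,r}$ be the image under $\psi$ of area on $S_{\theta,r}$, and let
\[
F_\theta(r) = \int_{S_{\theta,r}} \psi(\x)\, d\x, \qquad \Delta_h(\gamma) = \|F_\theta(s+\gamma) - F_\theta(s-\gamma)\|.
\]
The area, $V(\mu_{\theta,r})$ and $F_\theta(r)$ are Borel functions of $(\theta,r)$. So by Fubini's theorem, the statements about almost every $h$ below may be checked one $\theta$ at a time.

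To use Lemma \ref{lem:converse} we need the spread to be positive and $\Delta_h$ to be small. The next two lemmas supply these facts.

\begin{lemma}
\label{lem:spread}
Suppose $\psi$ is not constant on any subset of $S$ of positive volume. Then for almost every $h = (\theta,s)$, either $S_{\theta,s}$ has area zero or $V(\mu_{\theta,s})>0$.
\end{lemma}
\begin{proof}
Let $J(h)$ be the measure of the set of pairs $\x,\x' \in S_{\theta,s}$ with $\psi(\x) = \psi(\x')$. If the slice has positive area and spread zero, then $\mu_{\theta,s}$ is a point mass, and so $J(h)>0$. Let $L_\x = \{\x' \in S : \psi(\x') = \psi(\x)\}$. Then
\[
\iint J(\theta,s) \, ds \, d\theta = \int_S \int \operatorname{area}\big(L_\x \cap (\x+\theta^\perp)\big) \, d\theta \, d\x.
\]
In polar coordinates about $\x$, the inner integral is a constant multiple of $\int_{L_\x} \|\x'-\x\|^{-1} d\x'$. This is zero because $L_\x$ has volume zero. So $J(h) = 0$ for almost every $h$.
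\end{proof}

The function $F_\theta(r)$ is a Radon transform, and the Radon transform gains $(d-1)/2$ derivatives in $L^2$ (\cite{Natterer}, Section II.5). Lemma \ref{lem:radon} is this classical fact in the form we need. It explains the role of dimension three, where the gain first reaches a full derivative.

\begin{lemma}
\label{lem:radon}
The following holds for almost every $h$. If $d=2$, then $\int_0^\infty \Delta_h(\gamma)^2\gamma^{-2} \, d\gamma < \infty$. If $d \geq 3$, there is a $K_h<\infty$ such that $\Delta_h(\gamma) \leq K_h\gamma$ for almost every $\gamma>0$.
\end{lemma}
\begin{proof}
Let $f$ equal $\psi$ on $S$ and zero elsewhere. Take Fourier transforms one coordinate at a time in an orthonormal basis of $H$, with the factor $2\pi$ in the exponent. Fubini's theorem gives $\hat F_\theta(\xi) = \hat f(\xi\theta)$. So by polar coordinates and Plancherel's theorem,
\[
\int \int_{\R} |\xi|^{d-1} \|\hat F_\theta(\xi)\|^2 \, d\xi \, d\theta = 2\int_S \|\psi(\x)\|^2 \, d\x < \infty.
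\]
Fix a $\theta$ for which the inner integral is finite, as it is for almost every $\theta$.

If $d=2$, Plancherel's theorem in $s$ gives
\begin{align*}
\int_{\R} \int_0^\infty \frac{\Delta_h(\gamma)^2}{\gamma^2} \, d\gamma \, ds
&= \int_{\R} \|\hat F_\theta(\xi)\|^2 \int_0^\infty \frac{4\sin^2(2\pi\xi\gamma)}{\gamma^2} \, d\gamma \, d\xi \\
&= 4\pi^2 \int_{\R} |\xi| \, \|\hat F_\theta(\xi)\|^2 \, d\xi < \infty.
\end{align*}
So the integral over $\gamma$ is finite for almost every $s$.

If $d \geq 3$, then $\xi^2 \leq 1+|\xi|^{d-1}$, and $F_\theta$ is square integrable. So $F_\theta$ has a square integrable weak derivative $F'_\theta$. For each $s$ and almost every $\gamma$, we then have $\Delta_h(\gamma) \leq \int_{s-\gamma}^{s+\gamma} \|F'_\theta(r)\| \, dr$. We may take $K_h$ to be twice the Hardy--Littlewood maximal function of $\|F'_\theta\|$ at $s$, which is finite for almost every $s$.
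\end{proof}

The hypothesis on inner products in Lemma \ref{lem:converse} costs nothing, because a training set may be confined to points whose features are close together. This leads to the main result, in which $1/\infty = 0$.

\begin{theorem}
\label{thm:main}
Let $\psi$ be any feature function. Then for almost every halfspace $h$,
\begin{align}
\sum_{j \geq 0} \frac{2^j}{M_\psi(h,2^{-j})} &< \infty && \text{if } d=2, \label{eqn:plane} \\
\liminf_{\gamma \to 0} \; \gamma^2 M_\psi(h,\gamma) &> 0 && \text{if } d \geq 3. \label{eqn:space}
\end{align}
\end{theorem}
\begin{proof}
I first cut $B$ into countably many Borel pieces. The pieces of the first kind are the level sets of $\psi$ that have positive volume. If $\psi^{-1}({\bf 0})$ is not one of them, it has volume zero, and we discard it. By separability, $H \setminus \{{\bf 0}\}$ is covered by countably many balls, each with some center $\va \neq {\bf 0}$ and radius $\|\va\|/10$. We split the rest of $B$ into pieces of the second kind, each mapped by $\psi$ into one of these balls. Inner products within the closure of such a ball lie between $0.79\|\va\|^2$ and $1.21\|\va\|^2$, and so between $R^2/2$ and $R^2$ for $R = 1.1\|\va\|$.

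The boundary of almost every $h$ meets some piece in positive area. So it suffices to fix a piece $S$, and prove the claim for almost every $h$ such that $S_{\theta,s}$ has positive area.

Suppose $S$ is of the first kind, with $\psi = \va$ on $S$. By the Lebesgue density theorem, for almost every such $h$ there are $r<s<r'$ for which $S_{\theta,r}$ and $S_{\theta,r'}$ have positive area. Present distinct points alternately from $S_{\theta,r'}$ and $S_{\theta,r}$. Then $\w$ alternates between $\va$ and ${\bf 0}$, and every point is stored. So $M_\psi(h,\gamma) = \infty$ for all small $\gamma$. This proves the claim, since $M_\psi(h,\gamma) \geq 1$ for all $\gamma \leq 1$.

Now suppose $S$ is of the second kind. For every $\theta$ and every positive integer $k$, almost every point of $\{r : V(\mu_{\theta,r}) \geq 1/k\}$ is a density point of that set. So by Lemma \ref{lem:spread}, for almost every $h$ under consideration there is a $v>0$ such that the set
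\[
G = \{\gamma>0 : V(\mu_{\theta,s+\gamma}) \geq v \text{ and } V(\mu_{\theta,s-\gamma}) \geq v\}
\]
fills at least half of the interval $I_j = [2^{-j},2^{1-j}]$ for all large $j$. Fix such an $h$ that also satisfies Lemma \ref{lem:radon}.

Let $\gamma \in G \cap I_j$, let $\mu_\pm = \mu_{\theta,s\pm\gamma}$, and let $\z_1,\dots,\z_m$ be a chain in the set $Z$ of Lemma \ref{lem:converse}. Choose signs $c_k$ with $c_k\z_k \in \supp\mu_{\theta,s+c_k\gamma}$. Every neighborhood of $c_k\z_k$ contains $\psi(\x)$ for a set of points $\x \in S_{\theta,s+c_k\gamma}$ of positive area, and thus for infinitely many points. The inequalities defining a chain are strict, so we can pick distinct points $\x_k \in S_{\theta,s+c_k\gamma}$ for which the vectors $c_k\psi(\x_k)$ still form a chain. The training set $\{(\x_k,c_k)\}$ has gap $2^{-j}$, and in this order all its points are stored in the first sweep. So $m \leq M_\psi(h,2^{-j})$, and Lemma \ref{lem:converse} gives
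\begin{equation}
\frac{1}{M_\psi(h,2^{-j})} \leq \left(\frac{4R}{v}\right)^2 \Delta_h(\gamma)^2 \qquad \text{for all } \gamma \in G \cap I_j. \label{eqn:key}
\end{equation}

If $d \geq 3$, then for large $j$ we can choose $\gamma \in G \cap I_j$ with $\Delta_h(\gamma) \leq K_h 2^{1-j}$. So $M_\psi(h,2^{-j}) = \Omega(4^j)$, and (\ref{eqn:space}) follows by monotonicity. If $d=2$, we integrate (\ref{eqn:key}) against $\gamma^{-2} d\gamma$. For large $j$ we have $\int_{G \cap I_j} \gamma^{-2} d\gamma \geq 2^j/8$, so
\[
\frac{2^j}{M_\psi(h,2^{-j})} \leq 8\left(\frac{4R}{v}\right)^2 \int_{I_j} \frac{\Delta_h(\gamma)^2}{\gamma^2} \, d\gamma.
\]
The right side is summable by Lemma \ref{lem:radon}, which proves (\ref{eqn:plane}).
\end{proof}

The terms in (\ref{eqn:plane}) tend to zero, so by monotonicity $\gamma M_\psi(h,\gamma) \to \infty$. Together with Lemma \ref{lem:cnn}, this shows that for every feature function and almost every halfplane,
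\[
\lim_{\gamma \to 0} \frac{M_\psi(h,\gamma)}{\Mc(h,\gamma)} = \infty.
\]
Note exceptional halfspaces must be allowed, since the feature function $\operatorname{sign} t(\x)$ learns its own halfspace with one prototype. Note also both rates in Theorem \ref{thm:main} are sharp. The linear feature function matches (\ref{eqn:space}), and every rate permitted by (\ref{eqn:plane}) is attained by a mixture of Gaussian kernels; see Appendix \ref{sec:appdx}.

\section{Conclusion}
Theorem \ref{thm:main} shows that although CNN is a perceptron on each training set, no single perceptron is as economical as CNN in the plane. In three dimensions the best fixed perceptron only ties with CNN, and in four or more the linear perceptron does better and no fixed feature function improves on its rate. These are statements about two classes and worst-case training sets; they do not address random orders. They also keep $\psi$ fixed as the gap shrinks. Theorem \ref{thm:gauss} removes that restriction for Gaussian kernels, and shows that when $d \leq 3$, tuning the bandwidth to the gap can match CNN's rate but cannot beat it. I do not know whether the same is true of arbitrary feature functions tuned to the gap.

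\appendix

\section{Gaussian $\psi$s}
\label{sec:appdx}
Let $\psi_\sigma$ be a feature function for the Gaussian kernel on $\R^d$, so that
\[
\psi_\sigma(\x) \cdot \psi_\sigma(\x') = e^{-\|\x-\x'\|^2/(2\sigma^2)}.
\]
I will show that mixtures of these kernels attain every rate allowed by (\ref{eqn:plane}), and then find the rate for a single bandwidth. Unless stated otherwise, implied constants in this appendix depend only on $d$. Both upper bounds use the following vector.

\begin{lemma}
\label{lem:layer}
For every halfspace $h$ and $0<\sigma \leq 1$, there is a vector $\vu_\sigma$ with $\|\vu_\sigma\|^2 = O(\sigma^{1-d})$ such that for all $\x \in B$,
\[
\operatorname{sign}(t(\x)) \; \vu_\sigma \cdot \psi_\sigma(\x) \geq \tau e^{-\tau^2/2}, \qquad \text{where } \tau = |t(\x)|/\sigma.
\]
\end{lemma}
\begin{proof}
Let $D$ be the disc of radius $2$ about $s\theta$ in the boundary of $h$. For a constant $\kappa$, let
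\[
\vu_\sigma = \kappa\,\sigma^{1-d} \int_D \big[ \psi_\sigma(\vp+\sigma\theta) - \psi_\sigma(\vp-\sigma\theta) \big] \, d\vp.
\]
If $\vq$ is the projection of $\x$ onto the boundary, then
\[
\operatorname{sign}(t(\x)) \; \vu_\sigma \cdot \psi_\sigma(\x) = 2\kappa\, e^{-(1+\tau^2)/2} \sinh(\tau) \; \sigma^{1-d} \int_D e^{-\|\vp-\vq\|^2/(2\sigma^2)} \, d\vp.
\]
Since $D$ contains the disc of radius $\sigma$ about $\vq$, and $\sinh\tau \geq \tau$, the desired inequality holds for some $\kappa$ depending only on $d$. Finally,
\[
\|\vu_\sigma\|^2 \leq 2\kappa^2\sigma^{2-2d} \int_D\int_D e^{-\|\vp-\vp'\|^2/(2\sigma^2)} \, d\vp \, d\vp' = O(\sigma^{1-d}). \qedhere
\]
\end{proof}

Using one bandwidth for each dyadic distance from the boundary gives the converse of (\ref{eqn:plane}).

\begin{theorem}
\label{thm:mixture}
Let $d=2$, and let $m_0,m_1,\dots$ be positive numbers with $\sum_j 2^j/m_j<\infty$. Then there are a continuous feature function $\psi$ and a constant $K$ such that $U_\psi(h,2^{-j}) \leq Km_j$ for every halfplane $h$ and every $j$.
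\end{theorem}
\begin{proof}
For $i \geq 0$, let $a_i = \sum_{j \geq i} 2^{(i-j)/2}\, 2^j/m_j$. Exchanging the order of summation shows $R^2 = \sum_i a_i$ is finite. So the direct sum $\psi = \bigoplus_i \sqrt{a_i}\,\psi_{2^{-i}}$ is continuous and has constant norm $R$.

Given $h$ and $j$, let $\w^*$ have $i^{\text{th}}$ component $\vu_{2^{-i}}/\sqrt{a_i}$ for $i \leq j$, and zero for $i>j$. Let $(\x,c)$ belong to a training set with gap $2^{-j}$. By Lemma \ref{lem:layer}, every term of
\[
c\,\w^* \cdot \psi(\x) = \sum_{i \leq j} c\,\vu_{2^{-i}} \cdot \psi_{2^{-i}}(\x)
\]
is nonnegative. For some $i \leq j$ we have $1 \leq 2^i|t(\x)| < 2$, and that term is at least $e^{-2}$. Also $a_i \geq 2^{(i+j)/2}/m_j$ for $i \leq j$, so
\[
\|\w^*\|^2 = O\Big(\sum_{i \leq j} 2^i/a_i\Big) = O\Big(m_j\sum_{i \leq j} 2^{(i-j)/2}\Big) = O(m_j).
\]
The claim follows from Theorem \ref{thm:novikoff}.
\end{proof}

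For a single narrow Gaussian, the vector $\vu_\sigma$ gives almost no margin far from the boundary. There I count updates by cells instead, as for CNN. Note the constants in Theorem \ref{thm:gauss} do not depend on $\sigma$, so it covers bandwidths tuned to $\gamma$ as well as the limit $\sigma \to 0$ used in \cite{Christiansen}.

\begin{theorem}
\label{thm:gauss}
Let $h = (\theta,s)$ with $|s| \leq 1/2$, and let $0<\gamma,\sigma \leq 1/4$. Then both $M_{\psi_\sigma}(h,\gamma)$ and $U_{\psi_\sigma}(h,\gamma)$ are
\[
\Theta\big(\gamma^{-2}\max(\sigma,\gamma)^{3-d}\big).
\]
\end{theorem}
\begin{proof}
Throughout, $A$ is a sufficiently large constant depending only on $d$.

For the upper bound, consider the first $n$ updates of any run. Let $\rho = \max(\gamma,A\sigma)$, and call an update \textbf{deep} if its point has $|t(\x)| \geq \rho$. Suppose a $\rho$-cell $Q$ of scale $r$ receives $n_Q \geq 1$ updates. The last of these was a mistake, so at that point the kernel values from its own class summed to no more than those from the other class. Hence
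\[
(n_Q-1)\, e^{-r^2/(32\sigma^2)} \leq \sum_\vq e^{-\dist(\vq,Q)^2/(2\sigma^2)},
\]
where $\vq$ runs over the update points of the other class, with multiplicity. Since $\dist(\vq,Q) \geq r$, this gives
\begin{equation}
n_Q \leq 1 + \sum_\vq e^{-\dist(\vq,Q)^2/(4\sigma^2)}. \label{eqn:cell}
\end{equation}
Fix $\vq$. Among the cells of scale $r = 2^i\rho$ on the other side of the boundary, $O(k^d)$ have $kr \leq \dist(\vq,Q) < (k+1)r$, for each $k \geq 1$. So when we sum (\ref{eqn:cell}) over all cells, $\vq$ contributes
\[
O\Big(\sum_{i \geq 0}\sum_{k \geq 1} k^d e^{-4^i k^2A^2/4}\Big),
\]
which is at most $1/2$ for large $A$. Thus at most $O(\rho^{1-d}) + n/2$ updates are deep.

If $\gamma \geq A\sigma$, every update is deep, and $n = O(\gamma^{1-d})$ as required. Otherwise $\rho = A\sigma$. By Lemma \ref{lem:layer}, no update decreases $\w \cdot \vu_\sigma$, and each update that is not deep increases it by at least $e^{-A^2/2}\gamma/\sigma$. By (\ref{eqn:norm}), $\w \cdot \vu_\sigma \leq \sqrt{n}\,\|\vu_\sigma\|$. So
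\[
n/2 \leq O(\sigma^{1-d}) + O\big(\sqrt{n\,\sigma^{3-d}\gamma^{-2}}\big).
\]
Since $\gamma < A\sigma$, this gives $n = O(\sigma^{3-d}\gamma^{-2})$, and $\max(\sigma,\gamma)$ is within a factor $A$ of $\sigma$.

For the lower bound, measure lengths in units of $\sigma$, and use orthonormal coordinates with origin $s\theta$ and last axis $\theta$. Let $\epsilon = \gamma/\sigma$ and $\Lambda = A\max(1,\epsilon)$. Call $\vv \in \mathbb{Z}^{d-1}$ a \textbf{site} if $\sigma\Lambda\|\vv\| \leq 1/4$. There are $\Omega(\max(\sigma,\gamma)^{1-d})$ sites. Every point used below lies in the interior of $B$, because $(1/2)^2+(3/4)^2<1$.

First present the points $(\Lambda\vv,c_\vv\epsilon)$ in order of increasing $\|\vv\|$, with classes $c_\vv$ as in Lemma \ref{lem:cnn}. Each point after the first has a predecessor of the other class with kernel value $e^{-\Lambda^2/2-2\epsilon^2} \geq e^{-3\Lambda^2/4}$. The kernel values from its own class sum to at most
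\[
\sum_{\vv' \in \mathbb{Z}^{d-1},\ \|\vv'\|^2 \geq 2} e^{-\Lambda^2\|\vv'\|^2/2} = O(e^{-\Lambda^2}).
\]
So for large $A$, all these points are stored. This proves the lower bound when $\epsilon \geq 1/10$.

If $\epsilon<1/10$, we continue with a second stage. Let $L = \lfloor 1/(40\epsilon^2) \rfloor$ and fix a unit vector ${\bf e} \in \R^{d-1}$. For each site $\vv$, present $L$ times the pair of points
\[
(\Lambda\vv+{\bf e},\,-c_\vv\epsilon), \qquad (\Lambda\vv+{\bf e},\,c_\vv\epsilon).
\]
I claim by induction that all of them cause updates. Just before a pair is presented, consider $g(\x) = c_\vv\,\w \cdot \psi_\sigma(\x)$ at either of its points. The first-stage point of site $\vv$ contributes $e^{-1/2}$ or $e^{-1/2-2\epsilon^2}$, and both lie between $0.59$ and $0.61$. The other first-stage points contribute at most $\sum_{\vv' \neq {\bf 0}} e^{-(A\|\vv'\|-1)^2/2} \leq 0.01$ in absolute value. A completed pair at site $\vv'$ contributes $(1-e^{-2\epsilon^2})\,e^{-A^2\|\vv-\vv'\|^2/2}$ in absolute value, so all completed pairs together contribute at most $1.01 \cdot 2L\epsilon^2 < 0.06$. Thus $1/2<g<3/4$ at both points. The first point has class $-c_\vv$, so it is misclassified. Its update lowers $g$ at the second point by $e^{-2\epsilon^2}>3/4$, so the second point is misclassified too.

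Every mistake after the very first is strict. So we can make all the points distinct by small shifts parallel to the boundary, and they are all still stored in the first sweep. This gives $\Omega(L\sigma^{1-d}) = \Omega(\sigma^{3-d}\gamma^{-2})$ prototypes.
\end{proof}

\end{document}
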